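# Minimizing a submodular function by swapping and merging neighbors at random

Claude

*Autonomous unpublished manuscript*

**Abstract**. We show that a real-valued submodular function on $n$ elements, given by a value oracle, can be minimized in randomized strongly polynomial time by a walk on a single ordered partition of the ground set. Each step may swap two neighboring blocks or, with a small fixed probability, merge them for good. The walk keeps no convex combination, dual vector or auxiliary digraph, and it never tests whether a merge is safe. It finds a minimizer with probability at least $2/3$ using $O(n^9\log^2 n)$ function calls. This is more than the fastest known algorithms use, and the walk returns no certificate. With a smaller merge probability, one run also finds, with high probability, the prime sets that lie between the smallest and the largest minimizer.

## 1 Introduction

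Grötschel, Lovász, and Schrijver [8] gave the first polynomial algorithm for submodular function minimization. The combinatorial algorithms of Schrijver [16] and of Iwata, Fleischer, and Fujishige [9] follow Cunningham [4]. They keep many orders of the ground set, together with a convex combination of the corresponding greedy vectors.

Coullard [3] looked for a way to certify optimality without convex combinations. She decomposed minimizers into *prime sets*, but her certificate for these sets, and her decomposition algorithm, still use convex combinations.

Several later algorithms avoid them. Subgradient methods [2] keep a real vector and take pseudo-polynomial time. Kamiyama's algorithm [11] keeps a vector of priorities and a digraph of proved implications between elements, and it makes $O(n^5)$ function calls. The fastest strongly polynomial algorithm in print, due to Ene and Nguyen [6], makes $\tilde O(n^2)$ calls.

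For minimum cuts in undirected graphs there is a method that needs no dual object at all. One contracts random edges, and a fixed minimum cut survives with reasonable probability (Karger and Stein [12]). Symmetric submodular functions can also be minimized over nontrivial sets by contraction alone (Queyranne [15]). Both arguments rely on symmetry. In the general algorithms of [9] and [11], two elements are contracted only after it has been proved that no minimizer separates them.

Our main result, Theorem 7, is that blind random contraction works for every submodular function, provided that the pairs are proposed by a suitable walk on orders. The walk picks a cut in the current order with probability proportional to the height of that cut. It then swaps the two blocks next to the cut with probability inversely proportional to their exchange capacity. If each proposed pair is merged with probability $\rho$, then a fixed minimizer is destroyed with probability
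$$O\big(n^4\sqrt{\rho}\,\log(n/\rho)\big).$$
This bound does not depend on the values of the function.

Two elements already show where the convex combination has gone. Let $h(\emptyset)=h(\{a,b\})=0$, $h(\{a\})=1$ and $h(\{b\})=3$. The two orders have greedy vectors $(1,-1)$ and $(-3,3)$. A walk that leaves each order at a rate equal to the height of its cut spends $3/4$ of its time in the first order and $1/4$ in the second. These are the multipliers that express $0$ as a convex combination of the two vectors, but the walk never computes them.

In general the greedy vector drifts exactly toward zero (Lemma 2). For a fixed minimizer $T$, the slack of $T$ in the greedy inequality is therefore nearly a supermartingale. A proposal to swap a block inside $T$ with a block outside $T$ adds variance to this slack, and a nonnegative supermartingale that starts small is unlikely to accumulate much variance. So such proposals are few, and a small $\rho$ misses them all.

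Corollary 8 gives the resulting strongly polynomial algorithm. Theorem 9 shows that the final blocks describe all minimizers at once. Theorem 10 shows that swaps alone give an additive approximation.

Some ingredients have been used elsewhere. The swap rates come from a matrix of the kind attached to a polytope by Izmestiev [10] and used as a Markov chain by Narayanan, Shah, and Srivastava [13]. The associated weights on orders are the terms of the Hepp bound studied by Panzer [14]. For the cut function of a complete graph, the rates are the parabolic ones of Bubley and Dyer [1]. Lemma 6 is a standard argument, close to the bound on geometric sequences of submodular values due to Goemans, Gupta, and Jaillet [7]. Our contribution is the merging process and the proof that minimizers survive it.

We do not improve the best running time for the problem, and we do not give the certificate that Coullard sought. What we show is how little structure a strongly polynomial algorithm needs.

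## 2 Definitions

Throughout, $V$ is a set of $n\ge2$ elements and $f:2^V\to\mathbf R$ is *submodular*:
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\quad\text{for all }A,B\subseteq V. \tag{1}$$
We write $f^*$ for the minimum value of $f$. A set $S$ is *nontrivial* if $\emptyset\ne S\ne V$.

A submodular function $h$ is *pinned* if $h(\emptyset)=h(V)=0$. One example is
$$e(S):=|S|\,|V-S|.$$
For another, take $c\le\min\{f(\emptyset),f(V)\}$ and define
$$f_c(S):=f(S)-c\ \text{ for nontrivial }S,\qquad f_c(\emptyset):=f_c(V):=0.$$
This function is obtained from $f-c$ by lowering its values at $\emptyset$ and $V$. It is submodular, because these two sets occur only on the right side of (1) when $A$ and $B$ are incomparable.

### 2.1 Ordered partitions

Let $\pi=(B_1,\dots,B_m)$ be an ordered partition of $V$ into nonempty *blocks*. Its *prefixes* are the sets $S_i:=B_1\cup\dots\cup B_i$, for $0\le i\le m$, and its *cuts* are the indices $i=1,\dots,m-1$. To *swap at* $i$ is to interchange $B_i$ and $B_{i+1}$. To *merge at* $i$ is to replace them by their union.

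A set $T$ is *compatible* with $\pi$ if it is a union of blocks. In that case put $t_j=1$ if $B_j\subseteq T$, and $t_j=0$ otherwise. Cut $i$ is a *boundary of* $T$ if $t_i\ne t_{i+1}$.

For a pinned function $h$ and a compatible set $T$, define
$$b_h(T):=\sum_{j=1}^m t_j\big(h(S_j)-h(S_{j-1})\big)=\sum_{i=1}^{m-1}h(S_i)(t_i-t_{i+1}). \tag{2}$$
This is the value on $T$ of the greedy vector of $\pi$. The *slack* of $T$ is
$$\sigma_h(T):=h(T)-b_h(T).$$
The slack is nonnegative (Edmonds [5]). Indeed, if $B_j\subseteq T$ then $h(S_j)-h(S_{j-1})\le h(T\cap S_j)-h(T\cap S_{j-1})$, and the right sides sum to $h(T)$.

The *exchange capacity* of cut $i$ with respect to $h$ is
$$s_i:=h(S_i)+h(S_{i-1}\cup B_{i+1})-h(S_{i-1})-h(S_{i+1})\ge0. \tag{3}$$
For the function $e$ it equals $2|B_i||B_{i+1}|$, which is at least 2.

### 2.2 Prime sets

Suppose $f(\emptyset)=0$. In an equivalent form of the definition in [3], a nonempty set $A$ is *prime* if
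$$f(B)>\max\{0,f(A)\}\quad\text{for every }\emptyset\ne B\subsetneq A.$$
For $S\subseteq V$, the *contraction* $f_{V/S}$ is given by $f_{V/S}(B):=f(S\cup B)-f(S)$, for $B\subseteq V-S$.

## 3 Swaps

### 3.1 The drift identity

**Lemma 1** *Let $h$ be pinned and let $T$ be compatible with $\pi$. A swap at $i$ changes $\sigma_h(T)$ by $s_i(t_i-t_{i+1})$. A merge at a cut that is not a boundary of $T$ keeps $T$ compatible and does not change $\sigma_h(T)$.*

PROOF. By (3), the swap raises the marginal value of $B_{i+1}$ by $s_i$ and lowers that of $B_i$ by $s_i$. The other marginal values are unchanged. The merge removes from the last sum in (2) a term that is zero. $\square$

**Lemma 2** *Let $h$ be pinned, let $T$ be compatible with $\pi$, and assume that every $s_i$ is positive. Let $\Delta_i$ be the change in $\sigma_h(T)$ caused by a swap at $i$. Then*
$$\sum_{i=1}^{m-1}\frac{h(S_i)}{s_i}\,\Delta_i=h(T)-\sigma_h(T).$$

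PROOF. By Lemma 1 the left side is $\sum_i h(S_i)(t_i-t_{i+1})$, which is $b_h(T)$ by (2). $\square$

The rates $h(S_i)/s_i$ do not depend on $T$. Hence one walk has this drift for all compatible sets simultaneously.

### 3.2 Multipliers for prime sets

Coullard [3, Theorem 25] showed that if $A$ is prime and $u\in A$, then $f(A)\chi_u$ is a convex combination of the greedy vectors $b^\prec$ of $f$ on $A$. Here $\chi_u$ is the unit vector of $u$. The following explicit multipliers explain our choice of rates. They are a form of Minkowski's relation among the facet normals of a polytope, and are not needed later.

**Proposition 3** *Let $f(\emptyset)=0$, let $A$ be prime with $|A|=k$, and let $u\in A$. Put $h(S):=f(S)-f(A)|S\cap\{u\}|$. Give an order $\prec$ of $A$, with prefixes $S_i$, the weight*
$$w(\prec):=\prod_{i=1}^{k-1}\frac1{h(S_i)}.$$
*These weights are positive, and the weighted average of the vectors $b^\prec$ is $f(A)\chi_u$.*

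PROOF. The weights are positive because $A$ is prime. For the order $v_1,\dots,v_k$ we have
$$b^\prec-f(A)\chi_u=\sum_{i=1}^{k-1}h(S_i)(\chi_{v_i}-\chi_{v_{i+1}}).$$
Multiply by $w(\prec)$ and sum over all orders. A swap at $i$ preserves $w(\prec)h(S_i)$ and negates $\chi_{v_i}-\chi_{v_{i+1}}$. So the terms cancel in pairs. $\square$

## 4 Minimizers

### 4.1 The potential of a minimizer

Fix a nontrivial minimizer $T$ of $f$, compatible with $\pi$. Let $\tau>0$ and $f^*\le c\le\min\{f(\emptyset),f(V)\}$. Put
$$h:=f_c+\tau e,\qquad g:=c-f^*.$$
Then $h$ is pinned, and each of its exchange capacities is at least $2\tau$. The *potential* of $T$ is
$$Y:=\frac{\sigma_h(T)+2g}{\tau}=\frac{\sigma_{f_c}(T)+2g}{\tau}+\sigma_e(T). \tag{4}$$
Both terms on the right are nonnegative, and $Y\ge2g/\tau$.

**Lemma 4** *The potential has the following properties.*

1. *$\sigma_e(T)\le n^2/2$.*
2. *Lowering $c$ to a value that is still at least $f^*$ does not increase $Y$.*
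3. *Halving $\tau$ at most doubles $Y$.*
4. *If $0\le f(S_i)-c\le H$ for every cut $i$, then $\sigma_{f_c}(T)+2g\le nH$.*

PROOF. By (2), $b_e(T)+b_e(V-T)=0$. Therefore $\sigma_e(T)+\sigma_e(V-T)=2e(T)\le n^2/2$, which gives item 1.

Suppose $c$ is lowered by $d$. Then $f_c(T)$ rises by $d$, and by (2) the value $b_{f_c}(T)$ changes by $d(t_1-t_m)\ge-d$. So $\sigma_{f_c}(T)$ rises by at most $2d$, while $2g$ falls by $2d$. This gives item 2. Item 3 is immediate from (4).

For item 4, write $b=b_{f_c}(T)$. At most $n/2$ cuts have $t_i=0$ and $t_{i+1}=1$, so $-b\le nH/2$ by (2). Since $\sigma_{f_c}(T)=-g-b$ is nonnegative, $g\le-b$. Hence
$$\sigma_{f_c}(T)+2g=g-b\le-2b\le nH.\qquad\square$$

Now assume that $c\le f(S_i)$ for every $i$, so that $h(S_i)>0$ at every cut. Put
$$Q:=\sum_{i=1}^{m-1}h(S_i),\qquad\theta:=\tau/Q.$$
A *random swap* chooses cut $i$ with probability $h(S_i)/Q$, and then swaps at $i$ with probability $2\tau/s_i$.

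**Lemma 5** *Let $\zeta$ be the change in $Y$ caused by a random swap, with $c$ and $\tau$ held fixed. Let $p$ be the probability that the chosen cut is a boundary of $T$. Then*
$$\mathbf E\,\zeta\le\theta\,(n^2/2-Y),\qquad \mathbf E\,|\zeta|=2p,$$
*and $|\zeta|\ge2$ whenever $\zeta\ne0$.*

PROOF. We have
$$\mathbf E\,\zeta=\frac2Q\big(h(T)-\sigma_h(T)\big) \tag{5}$$
$$=2\theta\Big(e(T)-\frac{g+\sigma_h(T)}{\tau}\Big) \tag{6}$$
$$\le\theta\,(n^2/2-Y), \tag{7}$$
where (5) is Lemma 2, (6) uses $h(T)=\tau e(T)-g$, and (7) uses $e(T)\le n^2/4$ and $\sigma_h(T)\ge0$.

By Lemma 1, $\zeta=0$ if the chosen cut is not a boundary. If it is a boundary, then $|\zeta|=s_i/\tau\ge2$ with probability $2\tau/s_i$, and $\zeta=0$ otherwise. The other two statements follow. $\square$

### 4.2 Scales above the minimum

For distinct $u,v\in V$, define
$$\Gamma(u,v):=\min\{f(X)-f^*\ :\ u\in X,\ v\notin X\}.$$

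**Lemma 6** *For every nontrivial set $S$ there are $u\in S$ and $v\notin S$ with*
$$\Gamma(u,v)\le f(S)-f^*\le\frac{n^2}{4}\,\Gamma(u,v).$$

PROOF. Choose the pair $u\in S$, $v\notin S$ with the largest value of $\Gamma$. The first inequality holds by definition.

For $x\in S$ and $y\notin S$, let $X_{xy}$ attain $\Gamma(x,y)$. Then
$$S=\bigcup_{x\in S}\ \bigcap_{y\notin S}X_{xy}.$$
The function $f-f^*$ is nonnegative and submodular, so its value on a union or an intersection is at most the sum of its values on the parts. There are at most $n^2/4$ sets $X_{xy}$, which gives the second inequality. $\square$

## 5 The Algorithm

### 5.1 The Swap-and-Merge Algorithm

**Input:** A submodular function $f$ on $V$, given by an oracle, and a number $0<\rho\le1/4$.

**Output:** A set $U\subseteq V$ and an ordered partition $\pi$ of $V$.

**Step 0:** [Initialize]
Let $\pi$ be any ordered partition of $V$ into singletons. Let $U$ be a prefix of least value, where $\emptyset$ and $V$ count as prefixes. Put $c:=f(U)$ and $\tau:=+\infty$.

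**Step 1:** [Measure the Height]
Let $H$ be the largest value of $f(S_i)-c$ over the cuts $i$, with $H:=0$ if there is only one block. If $H=0$, stop and return $U$ and $\pi$. If $H\le\tau/2$, *reset* $\tau:=H$.

**Step 2:** [Choose a Cut]
Put $h:=f_c+\tau e$ and $Q:=\sum_i h(S_i)$. Choose cut $i$ with probability $h(S_i)/Q$.

**Step 3:** [Merge]
With probability $\rho$, merge at $i$ and return to Step 1.

**Step 4:** [Swap and Cool]
With probability $2\tau/s_i$, swap at $i$. Independently, with probability $\tau/Q$, halve $\tau$.

**Step 5:** [Record]
If the swap created a prefix of value less than $c$, let $U$ be this prefix and put $c:=f(U)$. Return to Step 1.

If the values of the current prefixes are stored, an iteration needs one function call, for $f(S_{i-1}\cup B_{i+1})$, and $O(n)$ arithmetic operations.

### 5.2 Correctness and Complexity of the Swap-and-Merge Algorithm

**Theorem 7** *Let $f$ be any real-valued submodular function and let $0<\rho\le1/4$. The expected number of iterations that reach Step 2 is at most $(n-1)/\rho$. For each fixed minimizer $T$, the probability that the algorithm ever merges a block inside $T$ with a block outside $T$ is at most*
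$$8\,n^4\sqrt\rho\,\log_2(2n^3/\rho). \tag{8}$$
*If there is no such merge, then the returned set $U$ is a minimizer.*

PROOF. Each iteration that reaches Step 2 merges with probability $\rho$, and there are at most $n-1$ merges. This gives the first statement.

If $T$ is $\emptyset$ or $V$, then no merge can split it, and $U$ is a minimizer from the start. So assume that $T$ is nontrivial. Call a merge *bad* if it is made at a boundary of $T$. If there is no bad merge, then $T$ is still compatible when the algorithm stops with $H=0$. Item 4 of Lemma 4 then gives $g=0$, so $U$ is a minimizer.

It remains to prove (8). We may assume that the algorithm does not stop at once. Put
$$L:=\rho^{-1/2}\ge2,\qquad P:=n/\rho,\qquad \ell:=\log_2(2n^3/\rho),\qquad K:=n(n-1)\ell.$$

Let $Y_t$ be the potential of $T$ just after Step 1 of iteration $t$. If iteration $t$ makes the first bad merge, put $Y_{t+1}:=Y_t$. Call iteration $t$ *live* if it reaches Step 2, no earlier merge was bad, and $Y_1,\dots,Y_t<L$. Let $N$ be the first iteration that is not live. Since the first iteration sets $\tau=H$, Lemma 4 gives
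$$Y_1\le n+n^2/2\le n^2.$$

*The number of changes of $\tau$.* Call a live iteration *low* if $H\le P\tau$ after Step 1, and *high* otherwise.

In a low iteration we have $\tau/2<H\le P\tau$, and also $g\le\tau Y_t/2\le P\tau$. The highest nontrivial prefix $S$ has $f(S)-f^*=H+g$, and so
$$\tau/2<f(S)-f^*\le2P\tau.$$
By Lemma 6 there is a pair $(u,v)$ with $\Gamma(u,v)>0$ and
$$\frac{\Gamma(u,v)}{2P}\le\tau<\frac{n^2\,\Gamma(u,v)}{2}.$$
The ends of this interval have ratio $n^3/\rho$. Every change divides $\tau$ by at least 2, so the interval contains at most $\ell$ of the values taken by $\tau$. Hence at most $K$ values of $\tau$ occur in low iterations.

It follows that at most $K$ low iterations halve $\tau$. A high iteration halves $\tau$ with probability at most $\tau/H<\rho/n$, so the expected number of such halvings is at most 1. Finally, a live iteration that resets $\tau$ is low and has a new value of $\tau$. Thus:

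- the expected number of halvings in live iterations is at most $K+1$;
- the number of resets in iterations $2,\dots,N$ is at most $K+1$.

*One iteration.* Define
$$\psi(y):=\begin{cases}y-y^2/(4L)&\text{if }0\le y\le2L,\\ L&\text{if }y>2L.\end{cases}$$
This function is nonnegative and concave, and $0\le\psi'\le1$.

Condition on the history through Step 1 of a live iteration $t$. Write $Y=Y_t$, and let $p_t$ be the probability that Step 2 chooses a boundary of $T$. For $z\ge0$, let
$$D(z):=\psi(Y)+\psi'(Y)(z-Y)-\psi(z).$$
The function $D$ is convex and nonnegative, and $D(Y)=0$. We claim that
$$D(Y+x)\ge\frac{|x|}{2L}\quad\text{whenever }|x|\ge2\text{ and }Y+x\ge0. \tag{9}$$
If $Y+x\le2L$, then $D(Y+x)=x^2/(4L)$ and (9) follows. Otherwise $x>L$, because $Y<L$. In that case $D(Y+L)=L/4$, and convexity gives $D(Y+x)\ge x/4\ge x/(2L)$.

Condition further on there being no merge in Step 3. The iteration then makes a random swap, which changes the potential by $\zeta$. Let $\eta$ be the indicator that $\tau$ is halved. It has mean $\theta$ and is independent of $\zeta$. By items 2 and 3 of Lemma 4, the potential after Step 5 is at most
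$$Z:=(1+\eta)(Y+\zeta).$$
Since $Q\ge H+\tau>3\tau/2$, we have $\theta\le2/3$. Therefore
$$\mathbf E\,Z\le(1+\theta)\big((1-\theta)Y+\theta n^2/2\big)\le Y+\theta n^2, \tag{10}$$
$$\mathbf E\,D(Z)\ge(1-\theta)\,\mathbf E\,D(Y+\zeta)\ge\frac13\cdot\frac{\mathbf E|\zeta|}{2L}=\frac{p_t}{3L}, \tag{11}$$
where (10) follows from Lemma 5, and (11) follows from (9) and Lemma 5. By the definition of $D$,
$$\mathbf E\,\psi(Z)\le\psi(Y)+\theta n^2-\frac{p_t}{3L}.$$

Now drop the conditioning on Step 3. A merge leaves the potential unchanged, by Lemma 1 or by our convention for a bad merge. A reset in the next iteration raises the potential by at most $n$, by (4) and item 4 of Lemma 4. The probability of a halving is $(1-\rho)\theta$, and $(1-\rho)/3\ge1/4$. So, still conditioned on the history,
$$\mathbf E\,\psi(Y_{t+1})\le\psi(Y_t)-\frac{p_t}{4L}+n^2\Pr[\text{halving in iteration }t]+n\Pr[\text{reset in iteration }t+1].$$

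*Summation.* Sum this inequality over the live iterations and take expectations. This is legitimate because $\psi$ is bounded and $N$ has finite mean. We obtain
$$\mathbf E\,\psi(Y_N)+\frac1{4L}\,\mathbf E\sum_{t<N}p_t\ \le\ n^2+(n^2+n)(K+1)\ \le\ \tfrac32n^2(K+2)\ \le\ \tfrac32n^4\ell. \tag{12}$$

If a bad merge ever occurs, then either it occurs in a live iteration or $Y_N\ge L$. By (12), the first event has probability
$$\rho\,\mathbf E\sum_{t<N}p_t\le6\rho L\,n^4\ell=6\,n^4\ell\sqrt\rho.$$
Since $\psi(L)=3L/4$, inequality (12) bounds the probability of the second event by $2n^4\ell/L=2\,n^4\ell\sqrt\rho$. The sum of the two bounds is (8). $\square$

**Corollary 8** *For a suitable $\rho=\Theta(n^{-8}\log^{-2}n)$, the algorithm, stopped after $O(n^9\log^2n)$ iterations, returns a minimizer with probability at least $2/3$. It is a randomized strongly polynomial algorithm.*

PROOF. Choose $\rho$ of the stated order so that (8) is at most $1/5$. Stop after $10n/\rho$ iterations and return the current $U$. By Markov's inequality, this cuts the run short with probability at most $1/10$.

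Each random choice compares a uniform number with at most $n$ ratios of stored quantities. Drawing that number to $O(\log n)$ bits changes the distribution of the whole run by at most $1/100$ in total variation. The three error terms sum to less than $1/3$.

The number $\tau$ is always a difference of two function values divided by $2^j$, where $j$ is at most the number of iterations. So for rational $f$, all numbers have polynomial length. $\square$

Taking the best output of several independent runs makes the failure probability as small as desired.

### 5.3 The final blocks

Call two elements *equivalent* if every minimizer contains both or neither.

**Theorem 9** *Let $0<\delta<1$, and choose $\rho\le 1/4$ so that (8) is at most $\delta/n$. With probability at least $1-\delta$, the partition $(B_1,\dots,B_m)$ returned by the algorithm has the following properties:*

1. *its blocks are exactly the equivalence classes;*
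2. *every nontrivial prefix is a minimizer;*
3. *for $1<i<m$, the block $B_i$ is prime with respect to $f_{V/S_{i-1}}$, and $f_{V/S_{i-1}}(B_i)=0$.*

PROOF. By (1), the minimizers are closed under union and intersection. Fix a maximal chain $T_0\subset\dots\subset T_r$ of minimizers. At most $n-1$ of its members are nontrivial. By Theorem 7, with probability at least $1-\delta$ every $T_j$ is compatible with the final partition and $c=f^*$. Assume this event. The algorithm stops with $H=0$, which gives item 2. In particular, elements of different blocks are not equivalent.

Now let $u$ and $v$ lie in the same block. If both are in $T_0$, or both are outside $T_r$, then they are equivalent, because $T_0$ is the smallest minimizer and $T_r$ is the largest. Otherwise both lie in some $T_{j+1}-T_j$. A minimizer $X$ containing exactly one of them would give a minimizer $(X\cap T_{j+1})\cup T_j$ strictly between $T_j$ and $T_{j+1}$. This contradicts the maximality of the chain, and item 1 follows.

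For $1<i<m$, both $S_{i-1}$ and $S_i$ are minimizers. By item 1, no set strictly between them is a minimizer. This is item 3. $\square$

### 5.4 Swaps alone

Merging and cooling are needed only to remove the dependence on the values of $f$.

**Theorem 10** *Let $R>0$ be an upper bound on $\max f-f^*$, and let $0<\varepsilon,\delta<1$. Initialize as in Step 0, but fix $\tau:=\varepsilon R/n^2$. Make*
$$t\ \ge\ \frac{2n^3}{\varepsilon}\,\ln\frac{n}{\varepsilon\delta}$$
*random swaps, updating $U$ and $c$ after each as in Step 5. Then $f(U)\le f^*+\varepsilon R$ with probability at least $1-\delta$.*

PROOF. If $\emptyset$ or $V$ is a minimizer, there is nothing to prove. Otherwise fix a nontrivial minimizer $T$.

We always have $Q\le n(R+\tau n^2/4)\le5nR/4$, so $\theta\ge4\varepsilon/(5n^3)$. As long as $g>\varepsilon R$, we have $Y\ge2g/\tau>2n^2$. In that case Lemma 5 and item 2 of Lemma 4 bound the expected potential after the next step by
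$$\Big(1-\frac{3\theta}{4}\Big)Y\le\Big(1-\frac{\varepsilon}{2n^3}\Big)Y.$$

By Lemma 4, the initial potential is at most $nR/\tau+n^2/2\le2n^3/\varepsilon$. Since $g$ never increases, after $t$ steps we have
$$2n^2\Pr[g>\varepsilon R]\ \le\ \mathbf E\big[Y\cdot\mathbf 1(g>\varepsilon R)\big]\ \le\ \frac{2n^3}{\varepsilon}\exp\Big(-\frac{\varepsilon t}{2n^3}\Big)\ \le\ 2n^2\delta.\qquad\square$$

## 6 Conclusions

Three questions remain.

How large can $\rho$ be? The factor $n^4$ in (8) is the product of $n^2$ possible scales and a drift of $n^2$ at each scale. We do not know a function that forces both losses.

Can the swaps be chosen deterministically, with no memory beyond the ordered partition, the best set, and a bounded number of scalars? Lemma 2 controls only an average over the available swaps, and the swap that helps one candidate minimizer may hurt another.

Theorem 9 finds the prime sets between the smallest and the largest minimizer. Can a single run of a similar walk also split the smallest minimizer into prime sets, and so give the full decomposition of [3]?
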